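# ACTION-CONDITIONED PREDICTION FROM A FIXED BEHAVIOR POLICY IN LATENT BANDITS: SPARSE EXPLORATION, QUASI-POLYNOMIAL LEARNING, AND PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many episodes from a behavior policy fixed in advance are needed before next-outcome prediction supports near-Bayes-optimal planning. We consider latent bandits with at most $m$ unknown tasks, $A$ actions, horizon $H$, and a fixed number of outcomes, without separation or coverage assumptions. Under a Pólya-urn policy restricted to $O(\log m)$ distinct actions per episode, $(AH)^{O(\log m)}\widetilde O(\varepsilon^{-2})$ episodes make an exact external planner $\varepsilon$-optimal. The best earlier bounds known to us are exponential in $\min(m,H)$, even with adaptive data collection. With $\varepsilon^{-4}$ in place of $\varepsilon^{-2}$, the guarantee holds for gradient-flow training of attention scores over any sufficiently fine dictionary of tasks, although the dictionary and the training time may be very large. A separate algorithm learns the predictive model in quasi-polynomial time. Conversely, every fixed behavior policy needs $A^{\Omega(\log m)}$ episodes once $A$ and $H$ exceed suitable powers of $\log m$. The exponent is therefore optimal up to a constant when also $H\le A^{O(1)}$. Independent random actions need more than $(m-1)!/2$ episodes when $A\ge H\ge 24m^2$.

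## 1 INTRODUCTION

A predictive model is usually trained on logged interactions and then handed to a planner. The planner reacts to what it observes, so it can steer toward histories that the logging policy almost never produces. This mismatch is acute when the environment hides a task drawn from a prior, because the prediction then depends on the entire history. Anonymous (2027) study this setting for causal self-attention trained on action-conditioned outcomes. Their general guarantee requires a fixed behavior policy to visit every reachable history–action pair, which costs at least $A^H$ episodes. We ask whether outcome-only learning from fixed data really has an exponential cost.

Earlier analyses meet similar barriers. Bounds for supervised in-context reinforcement learning depend on a distribution ratio that can be exponential in the horizon (Lin et al., 2024). The closest result is that of Kwon et al. (2022), who learn latent bandits from $\mathrm{poly}(A)+\mathrm{poly}(m,H)^{\min(m,H)}$ episodes, using early data to choose later actions. For latent Markov decision processes, exponential dependence on $m$ is necessary (Kwon et al., 2021) and sufficient (Kwon et al., 2024). Separation between tasks allows better rates (Kwon et al., 2022; Chen et al., 2024).

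We show that for latent bandits the cost of fixed data is quasi-polynomial, and that the choice of behavior policy is decisive. Episodes with fewer than $\lfloor\log_2m\rfloor$ distinct actions can be uninformative at every sample size. Episodes of independent random actions can require factorially many samples. Episodes that concentrate on $O(\log m)$ actions suffice for every prior on $m$ tasks. The reason is structural: any difference between two such priors that an adaptive policy can detect is also detectable, with only a quasi-polynomial loss, by a nonadaptive policy of the same length that uses $O(\log m)$ distinct actions.

We extend this comparison to fitted priors with arbitrarily many tasks, which gives a sample bound for attention training that does not depend on model size. We also give a quasi-polynomial-time learner and lower bounds. *All proofs appear in the appendix, and Appendix F credits the techniques that they borrow.*

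## 2 Latent Tasks, Predictive Outcomes, and Exploratory Data

The action set $\mathcal A$ has size $A\ge2$. The outcome set $\mathcal Y$ has size $K$, and each outcome carries a known reward in $[0,1]$. A task $e$ assigns an outcome distribution $P_e(\cdot\mid a)$ to each action, and a prior is a probability measure on tasks. An episode draws a hidden task and lasts $H\ge2$ steps. This is the model of Anonymous (2027) with $P_e(\cdot\mid h,a)=P_e(\cdot\mid a)$.

**Assumption 1** (Finite task set)**.** *The true prior $\nu$ is supported on at most $m$ tasks, where $m\ge2$. The tasks and their weights are unknown.*

For a history $h=(a_1,y_1,\dots,a_t,y_t)$, let $\Lambda_h(e)=\prod_iP_e(y_i\mid a_i)$. The Bayes predictive kernel is
$$P_\nu(y\mid h,a)=\frac{\int\Lambda_{(h,a,y)}\,d\nu}{\int\Lambda_h\,d\nu}.$$
Policies may use the history but not the task. Write $P^\pi_\nu$ for the law of an episode under $\pi$, and $V_\nu^\pi$ for its expected total reward. Define
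$$\mathrm{SubOpt}_H(\pi)=\max_{\pi'}V_\nu^{\pi'}-V_\nu^\pi,\qquad \mathrm{dist}(\nu,\nu')=\max_\pi\mathrm{TV}(P^\pi_\nu,P^\pi_{\nu'}).$$
Both maxima are attained by deterministic policies.

An *allocation* is a vector $n\in\mathbb N^{\mathcal A}$ of action counts, with total $|n|$. It is *$j$-sparse* if at most $j$ counts are positive. Our behavior policy is the Pólya urn
$$\beta(a\mid h)=\frac{n_a(h)+1/A}{t+1},$$
where $h$ has length $t$ and contains $n_a(h)$ uses of $a$. It picks uniformly among a start token and the $t$ earlier actions. It copies the chosen action, or acts uniformly if it chose the start token. Thus $\beta$ has full support, ignores outcomes, and is computed by one attention head with zero scores.

Let $\beta_k$ be $\beta$ conditioned on using at most $k$ distinct actions. This conditioning can be carried out before the episode starts.

**Lemma 2** (Coverage of sparse allocations)**.** *Every $j$-sparse allocation with total $H$ has probability at least $(AH)^{-j}$ under $\beta$. The same holds under $\beta_k$ if $j\le k$.*

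## 3 Sparse Allocations and Prediction Beyond the Behavior Policy

A deterministic policy $\pi$ of depth $t$ has a set $\mathcal H^\pi$ of $K^t$ possible histories, and $\sum_{h\in\mathcal H^\pi}\Lambda_h=1$. A *test of $\pi$* is a function on tasks of the form
$$g=\sum_{h\in\mathcal H^\pi}\psi(h)\Lambda_h,\qquad |\psi|\le1 .$$
For a finite signed measure $f$ on tasks, define
$$\|f\|_\pi=\sum_{h\in\mathcal H^\pi}\Big|\int\Lambda_h\,df\Big|=\max_{g\text{ a test of }\pi}\int g\,df .$$
In particular, $\|\nu-\nu'\|_\pi=2\,\mathrm{TV}(P^\pi_\nu,P_{\nu'}^\pi)$ when $t=H$.

An allocation $n$ is executed by playing its actions in any fixed order. Its tests and its norm $\|f\|_n$ do not depend on that order. Let $\|f\|^{\rm ad}_t$ be the maximum of $\|f\|_\pi$ over policies of depth $t$. Let $\|f\|_{t,j}$ be the maximum of $\|f\|_n$ over $j$-sparse allocations with $|n|\le t$. Put $k_0(m)=\lceil16\ln m\rceil+2$.

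**Theorem 3** (Sparse nonadaptive witnesses)**.** *If $f$ is supported on at most $m$ tasks, with $m\ge2$, then for every $t\ge1$,*
$$\|f\|^{\rm ad}_t\le t^{22\ln m}\,\|f\|_{t,k_0(m)} .$$

The bound involves neither $A$ nor $K$, and both sides use the same number of steps. The proof has two parts. Cutting many policies in half simultaneously costs one factor of $m$, so logarithmically many cuts remove all adaptivity. A rank argument then discards a tenth of the distinct actions at a cost of $m^2$, reassigning their steps to the remaining actions.

Theorem 3 compares two priors with few tasks. The next result also allows the second prior to be arbitrary. From now on, write
$$k_0=k_0(m),\qquad k=2k_0+2,\qquad L=mH^{22\ln m},\qquad \Gamma=3HKL^2(AH)^{k/2}.$$
Then $\Gamma=K(AH)^{O(\log m)}$.

**Theorem 4** (Transfer from one behavior policy to all policies)**.** *Suppose Assumption 1 holds. Let $\nu'$ be any prior, and let $\Delta_\beta$ be the total variation distance between the episode laws of $\nu$ and $\nu'$ under either $\beta$ or $\beta_k$. Then*
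$$\mathrm{dist}(\nu,\nu')\le\Gamma\sqrt{\Delta_\beta}.$$
*If $\nu'$ is also supported on at most $m$ tasks, then $\mathrm{dist}(\nu,\nu')\le\Gamma^2\Delta_\beta$.*

The policy $\beta$ does not depend on $m$, so it serves all values of $m$ at once. The theorem compares predictive laws and does not require the tasks to be identifiable.

## 4 Finite Samples and Attention over Candidate Tasks

Observe $N$ independent episodes $h^1,\dots,h^N$ under $\beta_k$. The next-outcome cross-entropy of the kernel $P_{\nu'}$, summed within each episode, telescopes to
$$\widehat{\mathcal L}(\nu')=-\frac1N\sum_{i=1}^N\ln\int\Lambda_{h^i}\,d\nu'.$$
Fix $\delta\in(0,1)$, and set $J=(A(H+1)^K)^k$ and $u_N=(J\ln(N+1)+\ln(1/\delta))/N$.

**Theorem 5** (Finite-sample prediction under every policy)**.** *Under Assumption 1, the following holds with probability at least $1-\delta$. For every $\gamma\ge0$, every prior $\nu'$ with $\widehat{\mathcal L}(\nu')\le\widehat{\mathcal L}(\nu)+\gamma$ satisfies*
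$$\mathrm{dist}(\nu,\nu')\le\Gamma\,(2u_N+2\gamma)^{1/4}.$$
*If $\nu'$ is supported on at most $m$ tasks, then also $\mathrm{dist}(\nu,\nu')\le\Gamma^2(2u_N+2\gamma)^{1/2}$.*

**Attention predictor.** Fix a dictionary $e_1,\dots,e_M$ of tasks with positive outcome probabilities. A first causal attention layer has zero scores and averages the one-hot action–outcome tokens. Multiplying its output by the history length gives the count table $s(h)=(s_{a,y})$. A second layer attends over the dictionary:
$$\alpha_j(h)\propto\exp\Big(B_j+\sum_{a,y}s_{a,y}\ln P_{e_j}(y\mid a)\Big),\qquad \widehat P_B(y\mid h,a)=\sum_j\alpha_j(h)P_{e_j}(y\mid a).$$
Only the scores $B\in\mathbb R^M$ are trained. By Bayes' rule, $\widehat P_B$ is the predictive kernel of the prior $\nu_B$ with weights $w=\mathrm{softmax}(B)$.

Call the dictionary *$\xi$-fine* if every task $e$ in the support of $\nu$ has an index $j$ with $P_{e_j}(y\mid a)\ge\exp(-\xi)P_e(y\mid a)$ for all $a,y$. Appendix C gives a $\xi$-fine dictionary of size at most $(\lceil K/\xi\rceil+K)^{KA}$ that does not depend on $\nu$.

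**Theorem 6** (Gradient flow from zero scores)**.** *Suppose Assumption 1 holds, the dictionary is $\xi$-fine, and $\gamma>0$. Gradient flow on $B\mapsto\widehat{\mathcal L}(\nu_B)$ from $B=0$ exists for all time and satisfies*
$$\widehat{\mathcal L}(\nu_{B_t})\le\widehat{\mathcal L}(\nu)+H\xi+\gamma\qquad\text{for all }t\ge M(1+1/\gamma)^M .$$
*The natural-gradient flow $\dot B_j=-w_j^{-1}\partial_{B_j}\widehat{\mathcal L}$ from $B=0$ satisfies the same inequality for all $t\ge\gamma^{-1}\ln M$.*

### 4.1 Learning in Quasi-Polynomial Time

The generic dictionary is exponentially large in $A$. Theorem 3 also leads to a direct algorithm that avoids it, at the price of a factor $\log H$ in the exponent.

**Theorem 7** (Quasi-polynomial-time learning)**.** *Under Assumption 1, for $\varepsilon,\delta\in(0,1/2)$, there is an algorithm that is given $m$ and uses*
$$(AH^K)^{O(\log m\log H)}\,\varepsilon^{-4}\ln(1/\delta)$$
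*episodes from $\beta$ and as many arithmetic operations. It returns a real-valued function $\widehat P$ on length-$H$ histories that can be evaluated within the same bound. With probability at least $1-\delta$, every deterministic policy $\pi$ satisfies*
$$\sum_{h\in\mathcal H^\pi}\Big|\widehat P(h)-\int\Lambda_h\,d\nu\Big|\le\varepsilon .$$

## 5 Planning Guarantees and Lower Bounds

An external planner performs exact backward induction in the fitted model.

**Corollary 8** (Near-Bayes-optimal planning from fixed data)**.** *Suppose Assumption 1 holds and $\varepsilon,\delta\in(0,1/2)$. In cases (a)–(c), the planned policy satisfies $\mathrm{SubOpt}_H\le\varepsilon$ with probability at least $1-\delta$.*

*(a) The model minimizes $\widehat{\mathcal L}$ over priors on at most $m$ tasks, using $N=(AH^K)^{O(\log m)}\varepsilon^{-2}\ln(1/(\varepsilon\delta))$ episodes.*

*(b) The model is the attention predictor trained as in Theorem 6, with $H\xi$ and $\gamma$ at most $\frac16(\varepsilon/(2H\Gamma))^4$, using $N=(AH^K)^{O(\log m)}\varepsilon^{-4}\ln(1/(\varepsilon\delta))$ episodes. This sample size does not depend on $M$.*

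*(c) The model is the output of Theorem 7, run with accuracy $\varepsilon/(2H)$.*

*(d) Let any predictive kernel have expected excess cross-entropy $E$ per episode under $\beta$. Replace it by a prior whose episode law under $\beta$ is nearest to its own in total variation. Planning for that prior gives $\mathrm{SubOpt}_H\le2H\Gamma(2E)^{1/4}$.*

The next two results hold for every learner, with no computational restriction. Both use $K=4$ outcomes.

**Theorem 9** (Lower bound for every fixed behavior policy)**.** *Let $m\ge2$, $\ell=\lfloor\log_2m\rfloor$, $A\ge\ell+2$, and $H\ge16\ell\ln(8\ell)$. Fix the behavior policies of $N$ episodes in advance; each may react to outcomes within its own episode. Suppose either that*
$$N\le\frac12\Big(\frac{A-2}{(8\ell)^{17}}\Big)^{\ell/2}$$
*or that every episode uses fewer than $\ell$ distinct actions. Then every learner has expected suboptimality at least $1/8$ under some prior on at most $m$ tasks.*

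If $A-2\ge(8\ell)^{34}$, the threshold is at least $\frac12(A-2)^{\ell/4}$. When in addition $H\le A^{O(1)}$, Corollary 8(a) and Theorem 9 show that the sample complexity at constant accuracy is $A^{\Theta(\log m)}$. In particular, the polynomial dependence on $A$ in Kwon et al. (2022) requires adaptation across episodes.

**Theorem 10** (Lower bound for independent random actions)**.** *Let $m\ge2$ and $A\ge H\ge24m^2$. Suppose the behavior policy draws its actions independently from a fixed distribution. If $N\le(m-1)!/2$, then every learner has expected suboptimality at least $1/8$ under some prior on at most $m$ tasks.*

For $A=H=24m^2$, uniform exploration thus needs $\exp(\Omega(m\log m))$ episodes, whereas $\beta_k$ needs $\exp(O(\log^2m))$.

## 6 Limitations

Each task is memoryless, so all history dependence comes from the hidden task. The prior must be supported on at most $m$ tasks, and the sample bounds are quasi-polynomial only for a small outcome set. The lower bound does not show that the factor $H^{O(\log m)}$ is needed when $H$ is much larger than $A$. The attention result trains only dictionary scores, and our time bound for ordinary gradient flow is exponential in $M$. The quasi-polynomial-time learner is not gradient-based. Planning remains external and is not claimed to be efficient. Constants have not been optimized.

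# A Proofs for Sparse Allocations

We use three immediate facts. Tests are bounded by one in absolute value. A product of tests of two policies is a test of the policy that runs one after the other. A test of an allocation remains a test when further actions are appended.

*Proof of Lemma 2.* Each action sequence with counts $n$ has probability $\frac1{H!}\prod_a\prod_{i=0}^{n_a-1}(i+1/A)$, and there are $H!/\prod_an_a!$ such sequences. Their total probability is at least
$$\prod_{a:\,n_a>0}\frac{(n_a-1)!}{A\,n_a!}\ge(AH)^{-j}.$$
Conditioning on at most $k\ge j$ distinct actions can only increase it. □

**Lemma 11** (Barycentric spanner)**.** *Let $\mathcal G\subset\mathbb R^X$ be compact and contain a nonzero function, with $|X|\le m$. There are $b_1,\dots,b_r\in\mathcal G$, with $r\le m$, and linear functionals $c_1,\dots,c_r$ on $\mathbb R^X$ such that $g=\sum_jc_j(g)b_j$ on the span of $\mathcal G$ and $|c_j|\le1$ on $\mathcal G$.*

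*Proof.* Choose a basis of the span from $\mathcal G$ that maximizes the absolute determinant in fixed coordinates. Cramer's rule bounds its coordinate functionals by one on $\mathcal G$. Extend them linearly to $\mathbb R^X$. □

In the rest of this appendix, $f$ is supported on a set $X$ of at most $m$ tasks.

**Lemma 12** (One cut)**.** *Suppose $\pi$ first runs $\pi_1$ and then, after history $h$, runs $\pi_h$. There are a history $h_0\in\mathcal H^{\pi_1}$, a test $g$ of $\pi_1$, and a test $g'$ of $\pi_{h_0}$ such that $\|f\|_\pi\le m\int gg'\,df$.*

*Proof.* A test attaining $\|f\|_\pi$ has the form $\sum_{h\in\mathcal H^{\pi_1}}\Lambda_hg_h$, where $g_h$ is a test of $\pi_h$. Apply Lemma 11 to the tests of $\pi_1$ restricted to $X$. Every signed sum $\sum_h\pm\Lambda_h$ is such a test, so $\sum_h|c_j(\Lambda_h)|\le1$ for each $j$. Hence
$$\|f\|_\pi=\sum_j\sum_hc_j(\Lambda_h)\int b_jg_h\,df\le m\max_{j,h}\Big|\int b_jg_h\,df\Big| .$$
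Take a maximizing pair, and change the sign of $b_j$ if necessary. □

**Lemma 13** (Removing adaptivity)**.** *For $t\ge1$, $\|f\|_t^{\rm ad}\le m^{\lceil\log_2t\rceil}\max_{|n|=t}\|f\|_n$.*

*Proof.* A *bundle* is a list of deterministic policies run on the same task, each reacting only to its own outcomes. Likelihoods multiply, so the tests of a bundle do not depend on how its members are interleaved.

Consider a bundle of total depth $t$ whose members have depth at most $2^d$, with $d\ge1$. First run every member for $2^{d-1}$ steps, or to completion if it is shorter. Call this bundle of prefixes $\pi_1$. After a joint history $h$, the remaining steps form a bundle $\pi_h$.

Apply Lemma 12 once. The product $gg'$ is a test of the bundle consisting of all members of $\pi_1$ and all members of the single fixed continuation $\pi_{h_0}$. This new bundle has total depth $t$, and its members have depth at most $2^{d-1}$. Its norm is at least $1/m$ times the old norm.

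Start with one policy attaining $\|f\|_t^{\rm ad}$ and repeat this step $\lceil\log_2t\rceil$ times. A bundle whose members have depth at most one is an allocation. □

**Lemma 14** (Removing actions)**.** *If $n$ uses $w>k_0(m)$ distinct actions, there is an allocation $n'$ with $|n'|=|n|$ that uses at most $0.9w$ distinct actions and satisfies $\|f\|_n\le m^2\|f\|_{n'}$.*

*Proof.* Label the used actions so that $n_0\ge n_1\ge\dots\ge n_{w-1}$. Let $p=\lfloor(w-1)/2\rfloor$, so that $p\ge(w-2)/2>8\ln m$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $\exp(-p/8)<1/m$ of $\{0,1\}^p$. Greedy selection therefore gives $m+1$ words whose pairwise distances exceed $p/4$. Since $w\ge10$, we have $p/4\ge w/10$.

For each selected word $\sigma$, define an allocation $u^\sigma\le n$. For every $j\le p$, it contains all uses of action $2j-\sigma_j$. It also contains
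$$n_0-\sum_{j=1}^p\sigma_j(n_{2j-1}-n_{2j})$$
uses of action $0$. This number lies in $[0,n_0]$, because $\sum_j(n_{2j-1}-n_{2j})\le n_1\le n_0$. The total $|u^\sigma|=n_0+\sum_jn_{2j}$ does not depend on $\sigma$. Put $v^\sigma=n-u^\sigma$.

Lemma 12 gives tests $g_\sigma$ of $u^\sigma$ and $g'_\sigma$ of $v^\sigma$ with $\int g_\sigma g'_\sigma\,df\ge\|f\|_n/m$. Consider the $(m+1)\times(m+1)$ matrix
$$Q_{\sigma\tau}=\int g_\sigma g'_\tau\,df .$$
It has rank at most $m$, since $f$ has at most $m$ atoms. It is therefore not strictly diagonally dominant. Hence some $\sigma\ne\tau$ satisfy $|Q_{\sigma\tau}|\ge Q_{\sigma\sigma}/m\ge\|f\|_n/m^2$.

Let $n'=u^\sigma+v^\tau$. Then $|n'|=|n|$, and $g_\sigma g'_\tau$ is a test of $n'$. Whenever $\sigma_j\ne\tau_j$, action $2j-\tau_j$ occurs in neither $u^\sigma$ nor $v^\tau$. At least $w/10$ actions are thus removed. □

*Proof of Theorem 3.* The case $t=1$ is trivial. For $t\ge2$, apply Lemma 13, and then apply Lemma 14 until at most $k_0$ actions remain. At most $t$ actions are used initially, so the second step is needed at most $\ln t/\ln(10/9)\le9.5\ln t$ times. Since $\lceil\log_2t\rceil\le3\ln t$, the total factor is at most $m^{22\ln t}=t^{22\ln m}$. □

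# B Proof of the Transfer Theorem

Let $X$ be the support of $\nu$, and put $T=\lfloor H/2\rfloor$.

**Lemma 15** (Sparse interpolation of likelihoods)**.** *For every history $h$ of length $t\le T$, there is a linear combination $\widetilde\Lambda_h$ of tests of $k_0$-sparse allocations with total at most $t$ such that $\widetilde\Lambda_h=\Lambda_h$ on $X$. If $q_h$ is the sum of its absolute coefficients, then $\sum_{h\in\mathcal H^\pi}q_h\le L$ for every policy $\pi$ of depth $t$.*

*Proof.* For the empty history take $\widetilde\Lambda_h=1$. For $t\ge1$, apply Lemma 11 to the restrictions to $X$ of all the indicated tests. Regard each selected $b_j$ as a test defined on all tasks.

Linear functionals on $\mathbb R^X$ are signed measures on $X$. By Theorem 3, any such functional that annihilates the sparse tests also annihilates $\Lambda_h$. Hence $\Lambda_h|_X$ lies in their span.

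Define $\widetilde\Lambda_h=\sum_jc_j(\Lambda_h)b_j$. Viewed as a signed measure, $c_j$ satisfies $\|c_j\|_{t,k_0}\le1$. Theorem 3 then gives $\sum_{h\in\mathcal H^\pi}|c_j(\Lambda_h)|\le H^{22\ln m}$. Sum over the at most $m$ indices $j$. □

*Proof of Theorem 4.* Put $\Delta=\|\nu-\nu'\|_{H,k}$. Under $\beta$ or $\beta_k$, the action sequence is independent of the task and is drawn without regard to outcomes. Thus $2\Delta_\beta=\sum_n\Pr(n)\|\nu-\nu'\|_n$. A shorter allocation can be padded to total $H$ while remaining $k$-sparse. Lemma 2 therefore gives
$$\Delta\le2(AH)^k\Delta_\beta .\tag{1}$$

If $\nu'$ has at most $m$ atoms, apply Theorem 3 with $2m$ in place of $m$. Since $k_0(2m)\le k$ and $H^{22\ln(2m)}\le L^2$, equation (1) gives the second assertion. Now let $\nu'$ be arbitrary.

**One step.** For $h^+=(h,a,y)$ of length at most $T$, define
$$R_{h^+}(e)=\widetilde\Lambda_h(e)P_e(y\mid a)-\widetilde\Lambda_{h^+}(e).$$
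This function vanishes on $X$. It is a combination of tests of $(k_0+1)$-sparse allocations with total at most $T$, and its absolute coefficients sum to at most $q_h+q_{h^+}$. Its square is therefore a combination of tests of $k$-sparse allocations with total at most $H$. By Cauchy–Schwarz,
$$\int|R_{h^+}|\,d\nu'\le\Big(\int R_{h^+}^2\,d(\nu'-\nu)\Big)^{1/2}\le(q_h+q_{h^+})\sqrt\Delta .$$

**Half an episode.** Fix a policy of depth $T$. Let $E_t=\sum_h\int|\Lambda_h-\widetilde\Lambda_h|\,d\nu'$, where the sum runs over its histories of length $t$. Pointwise,
$$\Lambda_{h^+}-\widetilde\Lambda_{h^+}=(\Lambda_h-\widetilde\Lambda_h)P_e(y\mid a)+R_{h^+}.$$
Since $\sum_yP_e(y\mid a)=1$, we obtain $E_{t+1}\le E_t+(K+1)L\sqrt\Delta$. As $E_0=0$,
$$E_T\le E:=HKL\sqrt\Delta .$$

**A full episode.** Fix a policy $\pi$ of depth $H$. Split its histories as $(h_1,h_2,h_3)$, with lengths $T$, $T$, and $H-2T\le1$. Given $h_1$, the part $h_2$ ranges over the histories of a policy of depth $T$. We have
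$$\big(\Lambda_{h_1}\Lambda_{h_2}-\widetilde\Lambda_{h_1}\widetilde\Lambda_{h_2}\big)\Lambda_{h_3}=(\Lambda_{h_1}-\widetilde\Lambda_{h_1})\Lambda_{h_2}\Lambda_{h_3}+\widetilde\Lambda_{h_1}(\Lambda_{h_2}-\widetilde\Lambda_{h_2})\Lambda_{h_3}.$$
This expression vanishes on $X$. Using $|\widetilde\Lambda_{h_1}|\le q_{h_1}$, its $L^1(\nu')$ norms sum to at most $E+LE$.

For fixed $h_1,h_2$, any signed sum over $h_3$ of $\widetilde\Lambda_{h_1}\widetilde\Lambda_{h_2}\Lambda_{h_3}$ is a combination of tests of $k$-sparse allocations with total at most $H$. Its absolute coefficients sum to at most $q_{h_1}q_{h_2}$. Consequently,
$$\sum_{h_1,h_2,h_3}\Big|\int\widetilde\Lambda_{h_1}\widetilde\Lambda_{h_2}\Lambda_{h_3}\,d(\nu-\nu')\Big|\le L^2\Delta .$$
Since $\Delta\le2$, these bounds give
$$\|\nu-\nu'\|_\pi\le2LE+L^2\Delta\le3HKL^2\sqrt\Delta.$$
Divide by two and substitute (1). □

# C Finite-Sample and Training Proofs

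*Proof of Theorem 5.* Summarize each episode by its count table. Under $\beta_k$ a table has at most $k$ nonzero rows, so there are at most $J$ tables. Let $p_{\nu'}$ be their law under $\nu'$, and let $\widehat p$ be their empirical law.

The likelihood $\Lambda_h$ depends only on the table of $h$. Hence $\Delta_\beta=\mathrm{TV}(p_\nu,p_{\nu'})$ and
$$\widehat{\mathcal L}(\nu')-\widehat{\mathcal L}(\nu)=D_{\rm KL}(\widehat p\,\|\,p_{\nu'})-D_{\rm KL}(\widehat p\,\|\,p_\nu).$$
For $N$ independent draws from a distribution $p$ on at most $J$ points, the method of types gives $\Pr\{D_{\rm KL}(\widehat p\,\|\,p)>u\}\le(N+1)^J\exp(-Nu)$ (Cover & Thomas, 2006, Theorem 11.2.1). Thus $D_{\rm KL}(\widehat p\,\|\,p_\nu)\le u_N$ with probability at least $1-\delta$.

On this event, every prior in the statement satisfies $D_{\rm KL}(\widehat p\,\|\,p_{\nu'})\le u_N+\gamma$. Pinsker's inequality and the triangle inequality give $\Delta_\beta\le(2u_N+2\gamma)^{1/2}$. Apply Theorem 4. □

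**A generic dictionary.** Put $q=\lceil K/\xi\rceil$, and take all tasks whose probabilities are positive multiples of $1/(q+K)$. Given a distribution $p$ on $\mathcal Y$, the integers $\lfloor qp_y\rfloor+1$ sum to at most $q+K$. Increase one of them until the sum equals $q+K$, and normalize. The resulting probabilities are at least $qp_y/(q+K)\ge\exp(-\xi)p_y$.

*Proof of Theorem 6.* Move the mass of each true task to a dictionary task supplied by $\xi$-fineness. This gives weights $w^*$ with $\widehat{\mathcal L}(w^*)\le\widehat{\mathcal L}(\nu)+H\xi$. Let $D(t)=\widehat{\mathcal L}(w(t))-\widehat{\mathcal L}(w^*)$, and define
$$G_j=\frac1N\sum_i\frac{\Lambda_{h^i}(e_j)}{\sum_lw_l\Lambda_{h^i}(e_l)}\ge0 .$$
Then $\sum_jw_jG_j=1$ and $-\partial_{B_j}\widehat{\mathcal L}=w_j(G_j-1)$. The inequality $x-1\ge\ln x$, applied to each episode, gives
$$\sum_jw_j^*(G_j-1)\ge D(t).\tag{2}$$
All dictionary likelihoods are positive, so both vector fields are smooth and bounded. Both flows therefore exist globally, and $D$ is nonincreasing along each.

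For gradient flow, put $Z=\sum_j\exp(B_j)$ and $\tau(t)=\int_0^tZ(s)^{-1}ds$. Then
$$\frac d{dt}\exp(-B_j)=\frac{1-G_j}{Z}.$$
Averaging with weights $w^*$, integrating, and using (2) gives $D(t)\tau(t)\le1$.

Suppose $\tau(t)<1/\gamma$. Since $G_j\ge0$, we have $\exp(-B_j)\le1+1/\gamma$ up to time $t$. The flow preserves $\sum_jB_j=0$, so $Z\le M(1+1/\gamma)^{M-1}$ up to time $t$. It follows that $t<M(1+1/\gamma)^M$. At all later times, $\tau(t)\ge1/\gamma$ and hence $D(t)\le\gamma$.

For the natural-gradient flow, $\frac d{dt}\ln w_j=G_j-1$. By (2), $\frac d{dt}D_{\rm KL}(w^*\|w)\le-D(t)$. This divergence starts at no more than $\ln M$, so $tD(t)\le\ln M$. □

# D The Quasi-Polynomial-Time Algorithm

*Proof of Theorem 7.* Let $\mathcal S_t$ be the set of count tables with total $t$ and at most $k_0$ nonzero rows. Its size is at most $J_0=(A(H+1)^K)^{k_0}$. For $s\in\mathcal S_t$, let $b_s(e)$ be the probability that the allocation underlying $s$ produces $s$ in task $e$.

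After padding, each test in Lemma 15 is a combination of these functions with coefficients in $[-1,1]$. Hence, for $1\le t\le T$, there are vectors $v_h^*\in\mathbb R^{\mathcal S_t}$ such that
$$\sum_sv^*_{h,s}b_s=\Lambda_h\ \text{ on }X,\qquad \sum_{h\in\mathcal H^\pi}\|v_h^*\|_2\le L\sqrt{J_0}.$$
These vectors are used only in the analysis. Set
$$c=12L\sqrt{J_0},\qquad d(t)=\lceil\log_2t\rceil,\qquad \lambda_d=(2c^3)^d\gamma,$$
and choose $\gamma$ so that $2\lambda_{d(T)+1}=\varepsilon$. Note that $c\ge\max\{m,K,\sqrt{J_0}\}$.

**Estimation.** For $2\le t\le T$, put $t_1=\lceil t/2\rceil$ and $t_2=\lfloor t/2\rfloor$. Let $G_t$ be the Gram matrix in $L^2(\nu)$ of the functions $b_sb_{s'}$, for $(s,s')\in\mathcal S_{t_1}\times\mathcal S_{t_2}$, followed by the functions $b_s$, for $s\in\mathcal S_t$. For each history $h_3$ of length $H-2T$, let
$$W_{h_3}=\Big(\int b_sb_{s'}\Lambda_{h_3}\,d\nu\Big)_{s,s'\in\mathcal S_T}.$$

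Every entry of these matrices is the probability of an explicit event under a $4k_0$-sparse allocation $n$, padded to total $H$. Estimate it by the indicator that an episode has allocation $n$ and satisfies the event, divided by $\Pr_\beta(n)$. This estimator is unbiased and, by Lemma 2, bounded by $(AH)^{4k_0}$.

Hoeffding's inequality and a union bound estimate all entries within $\gamma^2/(4J_0^2)$ with probability at least $1-\delta$, using the stated number of episodes. Symmetrize each estimated Gram matrix and add $\gamma^2I/2$. We obtain
$$\widehat G_t\succeq0,\qquad\|\widehat G_t-G_t\|_{\rm op}\le\gamma^2,\qquad\|\widehat W_{h_3}-W_{h_3}\|_{\rm op}\le\gamma .$$
Writing $\|x\|_G=(x^\top Gx)^{1/2}$, it follows that $\big|\|x\|_{\widehat G_t}-\|x\|_{G_t}\big|\le\gamma\|x\|_2$.

**Recursion.** For a history of length one, let $v_h$ be the unit vector of its table. For a history of length $t\ge2$, split $h=(h_1,h_2)$ at step $t_1$, and set
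$$u_h=v_{h_1}\otimes v_{h_2},\qquad v_h=\arg\min_v\Big\{\|(u_h,-v)\|_{\widehat G_t}^2+\lambda_{d(t)}^2\|v\|_2^2\Big\}.$$
Each step solves one linear system of dimension at most $J_0$. For a full history split as in Appendix B, output $\widehat P(h)=v_{h_1}^\top\widehat W_{h_3}v_{h_2}$.

**Error bound.** Let $F_h=\sum_sv_{h,s}b_s$. We claim that every policy of depth $t\le T$ satisfies
$$\sum_h\|v_h\|_2\le c,\qquad\sum_h\|F_h-\Lambda_h\|_{L^2(\nu)}\le c\lambda_{d(t)}.\tag{3}$$
For $t=1$ the two sums equal $K$ and $0$.

For the induction step, put $d=d(t)$ and $\varrho_h=\|F_{h_1}F_{h_2}-\Lambda_h\|_{L^2(\nu)}$. Use the identity
$$F_{h_1}F_{h_2}-\Lambda_h=(F_{h_1}-\Lambda_{h_1})F_{h_2}+\Lambda_{h_1}(F_{h_2}-\Lambda_{h_2}).$$
Since $|F_{h_2}|\le\sqrt{J_0}\|v_{h_2}\|_2$ and $\sum_{h_1}\max_X\Lambda_{h_1}\le m$, the induction hypothesis gives
$$\sum_h\varrho_h\le c\lambda_{d-1}\big(\sqrt{J_0}\,c+m\big)\le\lambda_d.\tag{4}$$
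It also gives $\gamma\sum_h\|u_h\|_2\le\gamma c^2\le\lambda_d$.

Compare $v_h$ with the candidate $v_h^*$. Both $\|(u_h,-v_h)\|_{\widehat G_t}$ and $\lambda_d\|v_h\|_2$ are at most
$$\kappa_h=\varrho_h+\gamma\|u_h\|_2+2\lambda_d\|v_h^*\|_2 ,$$
and $\sum_h\kappa_h\le\lambda_d(2+2L\sqrt{J_0})\le c\lambda_d/3$. This proves the first part of (3). The second part follows from
$$\|F_h-\Lambda_h\|_{L^2(\nu)}\le\varrho_h+\kappa_h+\gamma\|u_h\|_2+\gamma\|v_h\|_2\le3\kappa_h .$$

Finally, apply the calculation in (4) to two blocks of length $T$. Replacing $\Lambda_{h_1}\Lambda_{h_2}$ by $F_{h_1}F_{h_2}$ changes the probabilities of full histories by at most $\lambda_{d(T)+1}$ in total. Replacing $W_{h_3}$ by $\widehat W_{h_3}$ adds at most $Kc^2\gamma\le\lambda_{d(T)+1}$. The total error is at most $\varepsilon$. The resource bounds follow from $c=(AH^K)^{O(\log m)}$ and $1/\gamma=c^{O(\log H)}/\varepsilon$. □

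# E Planning and Lower-Bound Proofs

*Proof of Corollary 8.* Total reward lies in $[0,H]$, so $|V_\nu^\pi-V^\pi_{\nu'}|\le H\,\mathrm{dist}(\nu,\nu')$ for every $\pi$. An optimal policy for $\nu'$ therefore has suboptimality at most $2H\,\mathrm{dist}(\nu,\nu')$. Part (a) follows from Theorem 5 with $\gamma=0$. Part (b) follows from Theorems 5 and 6.

For (c), the planner maximizes the $\widehat P$-weighted sum of total rewards over $\mathcal H^\pi$. Backward induction does this even if some weights are negative. Each estimated policy value has error at most $\varepsilon/2$.

For (d), the excess cross-entropy is the Kullback–Leibler divergence between episode laws. By Pinsker's inequality, the predictor is within $\sqrt{E/2}$ of $P_\nu^\beta$. A nearest prior exists by compactness and has $\Delta_\beta\le\sqrt{2E}$. Apply Theorem 4. □

Both lower bounds use the same decision problem. Each task has a sign $\sigma$, and there are two *guess* actions $a_+$ and $a_-$. Action $a_\sigma$ gives reward one, and the other guess gives reward zero. Every remaining action is a *probe*, which gives reward $1-1/(2H)$ and an observation in $\{-1,1\}$. The two priors $\nu_+$ and $\nu_-$ differ only by reversing $\sigma$ in every task.

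**Lemma 16** (Reduction to testing)**.** *Suppose that, under each prior, at most $H/4$ probes suffice to predict $\sigma$ with probability at least $7/8$. If the laws of the training data under $\nu_+$ and $\nu_-$ have total variation distance at most $1/2$, then every learner has expected suboptimality at least $1/8$ under one of them.*

*Proof.* A policy that knows the prior can probe, guess, and then play the correct guess, which its first guess reveals. The probes cost at most $1/8$, and the first guess costs at most $1/8$ in expectation. Both optimal values are thus at least $H-1/4$.

Under the equal mixture of the two priors, $\sigma$ is uniform and independent of all probe observations. Any policy loses $1/2$ in expectation on its first guess, and loses $1/2$ if it never guesses. Its suboptimalities under the two priors therefore sum to at least $1/2$.

Integrate this inequality against the minimum of the two data laws, which has mass at least $1/2$. The two expected suboptimalities sum to at least $1/4$. □

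*Proof of Theorem 9.* Choose a set $S$ of $\ell$ probes, and put $n_0=\lfloor H/(4\ell)\rfloor$ and $\eta^2=2\ln(8\ell)/n_0$. The horizon condition gives $n_0\ge H/(8\ell)$, so $\eta\le1$ and $\eta^2H\le16\ell\ln(8\ell)$.

Under $\nu_b$, with $b=\pm1$, the task is a uniform vector $z\in\{-1,1\}^S$ and $\sigma=b\prod_{a\in S}z_a$. Probe $a\in S$ has observation mean $\eta z_a$, and all other probes have mean zero. The majority of $n_0$ observations misses $z_a$ with probability at most $\exp(-n_0\eta^2/2)=1/(8\ell)$. The first hypothesis of Lemma 16 follows.

Fix one episode's behavior policy, and append $\sigma$ to its history; this can only increase total variation. Let $\mathbb P_0$ be the process in which $\sigma$ is uniform and every probe has mean zero. For a probe $a$, let $L_a^\pm=\prod(1\pm\eta o)$, with the product over its observations $o$. Define
$$C_a=\tfrac12(L_a^++L_a^-),\qquad D_a=\tfrac12(L_a^+-L_a^-).$$
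The density of the episode under $\nu_b$, relative to $\mathbb P_0$, is $\prod_{a\in S}C_a+b\sigma\prod_{a\in S}D_a$. The total variation distance between $b=1$ and $b=-1$ is therefore $\mathbb E_0\prod_{a\in S}|D_a|$. It is zero if fewer than $\ell$ distinct actions are used, since an unused probe has $D_a=0$. This proves the second case of the theorem.

For the first case, a new observation $o$ changes $D_a$ to $D_a+\eta oC_a$. Also $C_a^2-D_a^2=L_a^+L_a^-\le1$. Under $\mathbb P_0$, each step therefore multiplies the conditional expectation of $\prod_a(1+D_a^2)$ by at most $1+\eta^2$. Hence
$$\sum_{|S|=\ell}\mathbb E_0\prod_{a\in S}D_a^2\le\mathbb E_0\prod_a(1+D_a^2)\le\exp(\eta^2H)\le(8\ell)^{16\ell}.$$
By Cauchy–Schwarz and $\binom{A-2}{\ell}\ge((A-2)/\ell)^\ell$, the average over $S$ of the one-episode distance is at most $((8\ell)^{17}/(A-2))^{\ell/2}$.

Total variation is subadditive over independent episodes. Thus some $S$ gives distance at most $1/2$ for the whole data set, and Lemma 16 applies. □

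*Proof of Theorem 10.* Let $a_0$ be a least likely behavior action, and choose two other actions as the guesses. Put $q=m-1$. Under $\nu_b$, the task $i\in\{0,\dots,q\}$ has weight $2^{-q}\binom qi$ and sign $\sigma=b(-1)^i$. Probe $a_0$ returns $+1$ with probability $i/q$, and all other probes have mean zero.

By Hoeffding's inequality, $6q^2\le H/4$ observations of $a_0$ determine $i$ except with probability $2\exp(-3)<1/8$.

Consider an action sequence that uses $a_0$ fewer than $q$ times. The probability of any probe observations in task $i$ is a polynomial $p(i)$ of degree less than $q$. Their joint probability with a given sign $\sigma$ is
$$\sum_{i=0}^q2^{-q}\binom qi\frac{1+b\sigma(-1)^i}{2}\,p(i).$$
The $q$th finite difference of $p$ vanishes, so this expression does not depend on $b$.

An episode uses $a_0$ at least $q$ times with probability at most $\binom HqA^{-q}\le1/q!$. The two data laws therefore have distance at most $N/q!\le1/2$. Apply Lemma 16. □

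# F Additional Related Work

The question comes from the fixed-policy protocol of Anonymous (2027), whose one-sparse model also admits an identifying design of logarithmic size. Logarithmically many coordinates suffice for identification in population recovery (Wigderson & Yehudayoff, 2016; Lovett & Zhang, 2015) and for mixtures of subcubes (Chen & Moitra, 2019). Theorem 3 has the same flavor, but it allows arbitrary outcome laws and adaptive policies, and it preserves the number of steps. Kausik et al. (2024) use offline latent-bandit data to estimate a low-dimensional parameter subspace; our target is the episode law under every policy.

Several ingredients are classical:

- The behavior policy is the urn of Blackwell & MacQueen (1973).
- Lemma 11 is the barycentric spanner of Awerbuch & Kleinberg (2008). Kwon et al. (2022) use related experimental-design arguments to select informative actions.
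- Appendix B combines the use of vanishing squares in truncated moment problems (Curto & Fialkow, 1996) with the telescoping used for observable operators (Hsu et al., 2012).
- The potential in Theorem 6 reflects the correspondence between reparameterized gradient flow and mirror descent (Amid & Warmuth, 2020).
- Theorem 10 places a standard moment-matching construction (Rabani et al., 2014) inside a decision problem.

The steps that replace exponential dependence by a logarithmic exponent are the simultaneous cuts of Lemma 13 and the length-preserving recombination of Lemma 14.
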